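# On the Price of Sorted Weights in Nuclear-Norm Regularization

Claude

*Autonomous unpublished manuscript*

## Abstract

Regularized PCA, dropout factorization and linear variational autoencoders all subtract a weight from each singular value of the data, and the weights always come out sorted: larger singular values lose less. This rigidity has been blamed for the limited accuracy of such models. We determine what it costs. For an $m\times n$ signal in white Gaussian noise, $m\ge n$, we compare the best sorted weights with the best unrestricted shrinkage of singular values. The largest possible gap in squared error is exactly $(n^2+n-1)/2$, whatever $m$ is. Over signals of rank at most $r$, with $r\ge\log n$, the largest gap has order $r^{7/4}n^{1/4}$, again independently of $m$. For tall matrices the worst relative gap has order $\sqrt{n/m}$, up to an exponentially small additive term. Sorting is therefore cheap under white noise. On binary data with unequal noise levels, we show that it can forfeit almost the whole benefit of shrinkage.

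## 1 Introduction

Linear models remain strong competitors in recommendation, and many of them have closed-form solutions. Li et al. (2026) organized these models by the regularizer they effectively add. Every model in their nuclear-norm family keeps the singular vectors of the user–item matrix and replaces the singular values $\sigma_1\ge\dots\ge\sigma_n$ by $(\sigma_i-w_i)_+$. However the hyperparameters are ordered, the optimization arranges that $w_1\le\dots\le w_n$.

Li et al. conjecture that this ordering is an inherent limitation. In their experiment, sorting a tuned weight vector lowers nDCG@100 on MovieLens from 0.410 to 0.336. But sorting a good weight vector is different from finding the best sorted one, and the experiment leaves a basic question open:

*How much accuracy can be lost because the weights must be sorted?*

We answer this for squared error in the Gaussian denoising model. The worst-case loss is exactly $(n^2+n-1)/2$ times the noise variance, where $n$ is the number of items. The number of users $m$ does not appear, although the total noise energy is $mn$. By comparison, a single common weight can lose about $mn/4$.

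For a signal of rank $r$, one might expect a loss of order $r^2$. The correct order is $r^{7/4}n^{1/4}$. It is attained by signals whose singular values have only just separated from the noise. Part of such a signal leaks into many nearby noise directions, and sorted weights cannot collect it.

Earlier analyses of optimal shrinkage treat fixed rank or a limiting spectrum (Appendix A). Our bounds hold at finite size, uniformly over signals and aspect ratios. They also qualify the conjecture of Li et al. With white noise and many more users than items, rigidity costs little. With unequal noise levels it can be decisive, as we show on a binary example.

## 2 Background and overview

**The model.** We observe $X=S+Z\in\mathbb R^{m\times n}$, where $m\ge n$, the signal $S$ is deterministic, and $Z$ has independent $N(0,1)$ entries. Write $X=\sum_i\sigma_iu_iv_i^{T}$ with $\sigma_1>\dots>\sigma_n>0$. A *shrinker* is a measurable map $f$ from the vector $\sigma$ to $\mathbb R^n$. Its risk is
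$$R(f)=\mathbb E\Big\|\sum_i f_i(\sigma)u_iv_i^{T}-S\Big\|_F^2 .$$
Up to an additive constant, this is the error in predicting an independent copy of $X$. We call $f$ *sorted* if
$$f_i=(\sigma_i-w_i)_+,\qquad 0\le w_1\le\dots\le w_n .$$
The weights may depend on $\sigma$, as they do in the rule $w_i=\gamma/\sigma_i$ used by Li et al. Their models that keep the singular vectors fall into three nested classes.

*C1. One threshold.* Regularized PCA, dropout and the penalties $\|W\|_*^p$ use equal weights.

*C2. Sorted weights.* The linear variational autoencoder realizes exactly the sorted shrinkers (Li et al., Corollary 1). A rank limit corresponds to large final weights.

*C3. Free shrinkage.* Tikhonov regularization along the singular vectors realizes any $f_i\in[0,\sigma_i]$.

**The price of sorting.** Let $R_*(S)$ be the infimum of the risk over all shrinkers, and let $R_{\rm sort}(S)$ be the infimum over sorted ones. Both are tuned to $S$, so their difference
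$$\mathrm{Price}(S)=R_{\rm sort}(S)-R_*(S)$$
measures only the effect of the ordering. Upper bounds on the price also bound the advantage of C3 over C2. Lower bounds also apply to weights fixed in advance.

**Notation.** We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. The letters $c,C$ denote positive absolute constants that may change from line to line.

**Main results.** Section 3 finds the exact worst-case price (Proposition 1) and bounds the loss of the rule $w_i=\gamma/\sigma_i$ (Proposition 2). Section 4 finds the order of the price as a function of rank (Proposition 3). Section 5 gives two settings in which rigidity is expensive (Proposition 4). All proofs are in Appendix B.

## 3 The exact price of sorting

Define
$$\eta_i=\mathbb E[u_i^{T}Sv_i\mid\sigma],\qquad \xi=\sigma-\eta,\qquad g_i=\frac{m-n}{\sigma_i}+\sum_{j\ne i}\Big(\frac1{\sigma_i+\sigma_j}+\frac1{\sigma_i-\sigma_j}\Big).$$
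The next lemma collects standard facts. It says that $\eta$ is the best shrinker, so $\xi$ is the ideal weight vector. Part (c) is Stein's (1974) identity in singular-value coordinates.

**Lemma 1.**

(a) *$R(f)=R_*+\mathbb E|f-\eta|^2$ for every shrinker $f$.*

(b) *$\eta$ is the gradient of a smooth convex function with bounded Hessian. Moreover, $\eta_1\ge\dots\ge\eta_n\ge0$ and $\sum_i\eta_i\le\|S\|_*$.*

(c) *Let $F$ be a locally Lipschitz vector field on $\{\sigma_1\ge\dots\ge\sigma_n\ge0\}$ that grows at most polynomially, as does its derivative. If $m>n$, then*
$$\mathbb E[F\cdot\xi]=\mathbb E[\operatorname{div}F+F\cdot g].$$
*If $m=n$ and $F_n\le0$, the same holds with "$\le$".*

By (a),
$$\mathrm{Price}(S)=\mathbb E\ \inf_{0\le w_1\le\dots\le w_n}\big|(\sigma-w)_+-\eta\big|^2. \tag{1}$$

**Proposition 1.** *For all $m\ge n\ge1$,*
$$\boxed{\ \sup_{S\in\mathbb R^{m\times n}}\mathrm{Price}(S)=\frac{n^2+n-1}{2}.\ }$$
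*The supremum is approached when all singular values of $S$ are equal and tend to infinity.*

For the shapes of the three datasets in Li et al. (ML-20M, Netflix and MSD), this is 7.4%, 1.9% and 3.6% of the noise energy $mn$.

We next explain the upper bound. Take $w$ to be the isotonic regression of $\xi$, which is constant on blocks of consecutive indices, and apply Lemma 1(c) to the residual $\xi-w$. Within a block, every term of $g_i$ increases with $i$, except the repulsion from the other members of that block. Increasing terms have nonpositive inner product with the residual, so they can be discarded. The only term containing $m$ is among them. What remains is at most one unit for each index and one for each pair in a common block.

These weights depend on $S$. The rule $w_i=\gamma/\sigma_i$ does not. One choice of $\gamma$ comes within a factor of about two of Proposition 1, and another gives a small relative error.

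**Proposition 2.** *Let $f^\gamma_i=(\sigma_i-\gamma/\sigma_i)_+$. The following hold for every $S$.*

(a) *If $m\ge n+2$ and $\gamma=m-n-1$, then $R(f^\gamma)\le R_*+n(n+1)$. This also holds without taking positive parts.*

(b) *If $m\ge4n$ and $\gamma=(\sqrt m+2\sqrt n)^2$, then*
$$R(f^\gamma)\le\Big(1+21\sqrt{n/m}\Big)R_*+4n^2e^{-n/8}.$$

The estimator in (a) is that of Efron and Morris (1972). Corollary 1 below shows that no sorted weights improve the order $\sqrt{n/m}$ in (b).

## 4 The price for low-rank signals

**Proposition 3.** *There are absolute constants $c,C,n_0$ such that, whenever $m\ge n\ge n_0$ and $\log n\le r\le n$,*
$$\boxed{\ c\,r^{7/4}n^{1/4}\ \le\sup_{\operatorname{rank}S\le r}\mathrm{Price}(S)\ \le\ C\,r^{7/4}n^{1/4}.\ }$$

The main tool is a pointwise bound on the best shrinker. It depends on the signal only through its rank.

**Lemma 2.** *If $\operatorname{rank}S\le r$ and $j>r+1$, then*
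$$\eta_j\le\frac{r\sigma_j}{\sigma_{r+1}^2-\sigma_j^2}\le\frac{r}{2(\sigma_{r+1}-\sigma_j)}.$$

The exponent in Proposition 3 arises as follows. For a signal just above the detection threshold (Baik et al., 2005), Lemma 2 is sharp up to a constant. A singular value at distance $x$ below the edge of the noise spectrum should then be shrunk to about $r/x$. A sorted shrinker has slope at least one wherever it is positive, so it cannot follow this profile beyond $x\approx\sqrt r$. About $n^{1/4}x^{3/2}$ singular values lie within $x$ of the edge. Hence about $n^{1/4}r^{3/4}$ of them each contribute a squared error of order $r$.

The same signals give a lower bound on the relative price.

**Corollary 1.** *For all $m\ge n\ge n_0$ there is a signal with $\mathrm{Price}(S)\ge cn^2$ and $R_{\rm sort}\ge(1+c\sqrt{n/m})\,R_*$.*

## 5 When rigidity is expensive

Two questions remain. **Q1.** Is one threshold as good as sorted weights? **Q2.** Does the price stay small when items have different noise levels? Both answers are negative.

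**Proposition 4.**

(a) *Fix an even $n$ and let $m\to\infty$. There are signals for which every shrinker in C1 has risk at least $R_*+(1/4-o(1))\,mn$.*

(b) *For every $\varepsilon>0$ there are an $n$ and a sequence of matrices $S\in[0,1]^{m\times n}$, $m\to\infty$, with the following property. Let $X$ have independent $\mathrm{Bernoulli}(S_{ij})$ entries. Then $\mathcal N=\mathbb E\|X-S\|_F^2$ is proportional to $m$, and for large $m$:*

- *every sorted shrinker has risk at least $(1-\varepsilon)\mathcal N$;*
- *some shrinker in C3 has risk at most $\varepsilon\mathcal N$;*
- *EASE (Steck, 2019), with any fixed penalty $\lambda>0$, has bounded risk.*

In (b), the noise in a few popular items has larger singular values than the signal in many niche items. A sorted shrinker cannot remove the former and keep the latter.

## 6 Conclusion and Discussion

Under white Gaussian noise, the price of sorting is at most $(n^2+n-1)/2$, and it is $O(r^{7/4}n^{1/4})$ at rank $r\ge\log n$. Both bounds are sharp, and neither grows with the number of users. A loss proportional to the number of users appears if the weights are forced to be equal, or if noise levels differ enough to reorder the spectrum.

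Our results concern squared error and do not directly bound ranking metrics. We ran no experiments, so whether the mechanism of Proposition 4(b) explains the gaps seen on real data is untested. The constants in Proposition 3 and its sharp form for $r<\log n$ remain open.

## Appendix A. Related Work

Chen et al. (2013) and Gu et al. (2014) studied nuclear norms with ascending weights and their closed-form solution. Li et al. (2026) showed that factorized models sort arbitrary weights, and raised the concern that we quantify. Celentano and Montanari (2022) ask an analogous question about the cost of convex penalties in regression.

For fixed rank and proportional dimensions, Shabalin and Nobel (2013) and Gavish and Donoho (2017) found the asymptotically optimal shrinker. It is sorted, so the price is invisible at the order their analysis resolves. Donoho and Gavish (2014) computed the minimax risk of one threshold. Its suboptimality is well known from these works, and Proposition 4(a) is included only for comparison.

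For rank proportional to the dimension, Troiani et al. (2022) and Pourkamali and Macris (2024) describe the limiting optimal shrinker, with no ordering constraint. The closest finite-sample result is Matsuda's (2022): the Efron–Morris estimator is within $2n(n+1)$ of the best *linear* estimator $XW$. Proposition 2 compares instead with the best nonlinear shrinker. We know of no earlier sharp bound on the price of sorting.

Our tools include Stein's identity (see also Candès et al., 2013) and the divergence of an isotonic fit (Meyer and Woodroofe, 2000). We also use the bidiagonal model of Silverstein (1985), whose band form for spiked matrices appears in Bloemendal and Virág (2016).

## Appendix B. Proofs

### B.1 Proof of Lemma 1

Expanding the square gives $R(f)=\|S\|_F^2+\mathbb E[|f|^2-2f\cdot\eta]$, which proves (a).

Choose the signs of the singular pairs, and the completion of $(u_i)$ to a basis, uniformly at random. Given $\sigma$, the pair $(U,V)$ has density proportional to
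$$e^{\mathcal H},\qquad \mathcal H=\sum_i\sigma_iu_i^{T}Sv_i,$$
with respect to Haar measure on $O(m)\times O(n)$. Put $\varphi(\sigma)=\log\int e^{\mathcal H}dU\,dV$. Its gradient and Hessian are the conditional mean and covariance of the bounded vector $(u_i^{T}Sv_i)_i$. Thus $\eta=\nabla\varphi$ and $\varphi$ is convex.

The function $\varphi$ is invariant under permutations and sign changes, so monotonicity of its gradient gives $(\sigma_i-\sigma_j)(\eta_i-\eta_j)\ge0$ and $\sigma_i\eta_i\ge0$. Also $\sum_iu_i^{T}Sv_i\le\|S\|_*$. This proves (b).

The density of $\sigma$ is
$$p(\sigma)\propto e^{\varphi(\sigma)-|\sigma|^2/2}\prod_i\sigma_i^{m-n}\prod_{i<j}(\sigma_i^2-\sigma_j^2),$$
so $\nabla\log p=g-\xi$. It vanishes on the faces $\sigma_i=\sigma_{i+1}$. The divergence theorem gives
$$\mathbb E[F\cdot\xi]=\mathbb E[\operatorname{div}F+F\cdot g]+\int_{\sigma_n=0}F_n\,p .$$
The last term vanishes if $m>n$, and is nonpositive if $F_n\le0$. ∎

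### B.2 Proof of Proposition 1

We first prove a projection bound in a form that is also needed later.

**Lemma 3.** *Fix $q\le n$ and put $N_q=q(q+1)/2$. Let $w$ be the projection of $(\xi_1,\dots,\xi_q)$ onto the cone $\mathcal K_q=\{0\le w_1\le\dots\le w_q\}$. Let $\rho_i=\xi_i-w_i$ for $i\le q$, and $\rho_i=0$ for $i>q$. Then*
$$\mathbb E|\rho|^2\le N_q-\mathbb P(w\ne0),\qquad \mathbb E|\rho|^4\le N_q(N_q+2).$$

*Proof.* Call a maximal interval on which $w$ is constant a block. Let $z$ be a nondecreasing sequence on a block $B$, nonnegative if $w=0$ on $B$. Then $w+\epsilon z\mathbf 1_B\in\mathcal K_q$ for small $\epsilon>0$. Optimality of $w$ gives
$$\sum_{i\in B}\rho_iz_i\le0. \tag{2}$$
In particular $\rho_q\le0$, and $\rho$ sums to zero on every block where $w>0$. Let $\Pi$ be the orthogonal projection onto the span of the indicators of these positive blocks. On the first $q$ coordinates we then have $\rho=(I-\Pi)\xi$, and hence $|\rho|^2=\rho\cdot\xi$.

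For $i\in B$ write
$$g_i=\sum_{j\in B,\,j\ne i}\frac1{\sigma_i-\sigma_j}+z_i,\qquad z_i=\frac{m-n}{\sigma_i}+\sum_{j\ne i}\frac1{\sigma_i+\sigma_j}+\sum_{j\notin B}\frac1{\sigma_i-\sigma_j}.$$
Each of the three parts of $z_i$ is nondecreasing in $i\in B$. For the second part, note that indices $i$ and $i+1$ share the term $1/(\sigma_i+\sigma_{i+1})$. If $w=0$ on $B$, then $B$ is the first block and $z\ge0$. So (2) applies, and
$$\rho\cdot g\le\sum_B\sum_{\substack{i<j\\ i,j\in B}}\frac{\rho_i-\rho_j}{\sigma_i-\sigma_j}=\sum_B\sum_{\substack{i<j\\ i,j\in B}}\Big(1-\frac{\eta_i-\eta_j}{\sigma_i-\sigma_j}\Big)\le\frac{q(q-1)}2 .$$

The map $\sigma\mapsto\rho$ is Lipschitz, and $\Pi$ takes finitely many values. Its Jacobian in the first $q$ variables is therefore $(I-\Pi)(I-H)$ almost everywhere, where $H\succeq0$ is the leading $q\times q$ block of $\nabla^2\varphi$. Consequently
$$\operatorname{div}\rho\le q-\operatorname{rank}\Pi\le q-\mathbf 1_{\{w\ne0\}},\qquad \rho\cdot\nabla|\rho|^2=2\rho^{T}(I-H)\rho\le2|\rho|^2 .$$
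Since $\rho_n\le0$, Lemma 1(c) applies to $F=\rho$ and gives the first claim. Applied to $F=|\rho|^2\rho$, it gives $\mathbb E|\rho|^4\le(N_q+2)\,\mathbb E|\rho|^2$. ∎

*Upper bound.* Take $q=n$. Since $\eta\ge0$, we have $|(\sigma-w)_+-\eta|\le|\sigma-w-\eta|=|\rho|$. It remains to show that $\mathbb P(w\ne0)\ge1/2$.

Choose $Q$ with orthonormal columns and $\langle S,Q\rangle=\|S\|_*$. Then
$$\sum_i\xi_i\ge\|X\|_*-\|S\|_*\ge\langle Z,Q\rangle,$$
which is positive with probability $1/2$. In that case $w\ne0$, by (2). Hence $\mathrm{Price}(S)\le N_n-\frac12$.

*Lower bound.* Let $S=sQ$ with $Q^{T}Q=I$, and let $s\to\infty$. Put $G=(Q^{T}Z+Z^{T}Q)/2$, with eigenvalues $\lambda_1\ge\dots\ge\lambda_n$. From $X^{T}X=s^2I+2sG+Z^{T}Z$ we get $\sigma_i-s\to\lambda_i$.

Let $P=\sum_iu_iv_i^{T}$. It maximizes $\langle X,\cdot\rangle$ among matrices with orthonormal columns, so $\|sP-X\|_F\le\|Z\|_F$ and $s\|P-Q\|_F\le2\|Z\|_F$. Therefore
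$$\sum_i|s-u_i^{T}Sv_i|=\frac s2\|P-Q\|_F^2\le\frac{2\|Z\|_F^2}{s}.$$
It follows that $\eta_i-s\to0$ in $L^1$ and $\xi\to\lambda$ in probability.

The infimum in (1) is at least $\min\{\eta_n^2,\operatorname{dist}^2(\xi,\mathcal K_n)\}$, according to whether or not some coordinate is set to zero. The projection of the decreasing vector $\lambda$ onto $\mathcal K_n$ is the constant vector with entries $(\operatorname{tr}G)_+/n$. Since $\operatorname{tr}G\sim N(0,n)$, Fatou's lemma gives
$$\liminf_{s\to\infty}\mathrm{Price}(sQ)\ge\mathbb E\|G\|_F^2-\frac{\mathbb E(\operatorname{tr}G)_+^2}{n}=\frac{n(n+1)}2-\frac12 .\qquad∎$$

### B.3 Proof of Proposition 2

Here and below we use the following bound (Davidson and Szarek, 2001). For a standard Gaussian $\nu\times d$ matrix with $\nu\ge d$, each of
$$\sigma_{\max}\le\sqrt\nu+\sqrt d+t,\qquad\sigma_{\min}\ge\sqrt\nu-\sqrt d-t \tag{3}$$
fails with probability at most $e^{-t^2/2}$.

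Let $h_i=\sum_{j\ne i}2\sigma_i/(\sigma_i^2-\sigma_j^2)$ and $\theta_i=\sigma_i-(m-n)/\sigma_i$. Then $\eta-f=(\theta-h-f)+(g-\xi)$. For any $f$,
$$f\cdot h=2\sum_{i<j}\frac{\sigma_if_i-\sigma_jf_j}{\sigma_i^2-\sigma_j^2}.$$
By Lemma 1(b), $\eta\cdot h\ge0$ and $\operatorname{div}\eta\ge0$. Lemma 1(c) with $F=\eta-f$ therefore gives
$$\mathbb E|f-\eta|^2\le\mathbb E\big[(\eta-f)\cdot(\theta-f)+f\cdot h+\operatorname{div}f\big]. \tag{4}$$

(a) Take $f_i=\sigma_i-\gamma/\sigma_i$. The integration by parts remains valid because $p$ contains the factor $\sigma_n^{m-n}$ and $m-n\ge2$. Here $\theta_i-f_i=-1/\sigma_i$. The three terms in (4) are at most
$$n-\gamma\sum_i\sigma_i^{-2},\qquad n(n-1),\qquad n+\gamma\sum_i\sigma_i^{-2},$$
which sum to $n(n+1)$. Taking positive parts only reduces the distance to $\eta$.

(b) Let $f=f^\gamma$ and $N=\#\{i:\sigma_i^2>\gamma\}$. Whether or not $f_i>0$,
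$$(\eta_i-f_i)(\theta_i-f_i)\le(\gamma-m+n)\,\eta_i/\sigma_i .$$
Also $f\cdot h\le2(n-1)N$ and $\operatorname{div}f\le2N$.

Since $\mathbb E[\eta\cdot\sigma]=\mathbb E\langle S,X\rangle=\|S\|_F^2$, we have $R_*=\mathbb E[\eta\cdot\xi]$. By Lemma 1(c), this is at least $(m-n)\,\mathbb E\sum_i\eta_i/\sigma_i$. Thus (4) yields
$$R(f)-R_*\le\frac{4\sqrt{mn}+5n}{m-n}R_*+2n\,\mathbb EN\le9\sqrt{n/m}\,R_*+2n\,\mathbb EN. \tag{5}$$

We next bound $N$. By orthogonal invariance, assume that $S$ is diagonal with entries $s_i\ge0$. Let $\ell=\#\{i:s_i^2>\sqrt{mn}/5\}$, and obtain $S'$ by setting these $\ell$ entries to zero. By (3), outside an event of probability $2e^{-n/8}$, we have $\|Z\|\le\sqrt m+\frac32\sqrt n$ and the first $n$ rows of $Z$ have norm at most $\frac52\sqrt n$. Then
$$\|S'+Z\|^2\le\|Z\|^2+5\sqrt n\|S'\|+\|S'\|^2\le\|Z\|^2+\tfrac74n+\tfrac{32}7\|S'\|^2\le\gamma,$$
so $N\le\ell$ by Weyl's inequality. Hence $\mathbb EN\le\ell+2ne^{-n/8}$.

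Finally we bound $\ell$ by a Cramér–Rao argument. Let $\hat S$ be the estimator given by the shrinker $\eta$. For $O\in O(m)$ it satisfies $\mathbb E_{OS}\hat S=O\,\mathbb E_S\hat S$. Differentiating along a rotation of rows $i\le n$ and $a>n$ gives $\mathbb E\hat S_{ii}=s_i\,\mathbb E[\hat S_{ai}Z_{ai}]$. By Cauchy–Schwarz,
$$s_i=\mathbb E\Big[s_i-\hat S_{ii}+\frac{s_i}{m-n}\sum_{a>n}\hat S_{ai}Z_{ai}\Big]\le\big(\mathbb E|(\hat S-S)e_i|^2\big)^{1/2}\Big(1+\frac{s_i^2}{m-n}\Big)^{1/2}.$$
Therefore
$$R_*\ge\sum_i\frac{s_i^2}{1+s_i^2/(m-n)}\ge\frac{\ell\sqrt{mn}}6 ,$$
so $2n\ell\le12\sqrt{n/m}\,R_*$. Substituting into (5) proves (b). ∎

### B.4 Proof of Lemma 2

Let $V_S\in\mathbb R^{n\times r}$ have orthonormal columns whose span contains the row space of $S$. Put $y_i=V_S^{T}v_i$ and $b_i=V_S^{T}S^{T}u_i$, so that $u_j^{T}Sv_l=b_j^{T}y_l$.

Fix $j$. For $l\ne j$, let $D_l$ denote differentiation along the rotation $\dot v_j=v_l$, $\dot v_l=-v_j$. Let $D_l'$ be the same operation on $u_j,u_l$. With $\mathcal H$ as in B.1,
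$$(\sigma_jD_l+\sigma_lD_l')\,\mathcal H=-(\sigma_l^2-\sigma_j^2)\,b_j^{T}y_l .$$
Haar measure is invariant under both rotations. Hence every smooth function $F$ of $V$ alone satisfies
$$(\sigma_l^2-\sigma_j^2)\,\mathbb E[(b_j^{T}y_l)F\mid\sigma]=\sigma_j\,\mathbb E[D_lF\mid\sigma]. \tag{6}$$

For $q<j$ and positive numbers $\epsilon,\kappa_1,\dots,\kappa_q$, define
$$A=\sum_{l\le q}\kappa_ly_ly_l^{T},\qquad K=(A+\epsilon I)^{-1},\qquad F_l=y_l^{T}Ky_j .$$
Since $D_lA=-\kappa_l(y_jy_l^{T}+y_ly_j^{T})$,
$$D_lF_l=y_l^{T}Ky_l-y_j^{T}Ky_j+\kappa_l(y_l^{T}Ky_j)^2+\kappa_l(y_l^{T}Ky_l)(y_j^{T}Ky_j). \tag{7}$$

Take $q=r+1$ and $\kappa_l=\sigma_l^2-\sigma_j^2$. Using $KAK\preceq K$ and $\operatorname{tr}(KA)\le r$, we obtain
$$\sum_{l\le q}D_lF_l\le\frac{r}{\kappa_{r+1}}+\big(-(r+1)+1+r\big)\,y_j^{T}Ky_j=\frac r{\kappa_{r+1}}.$$
Summing (6) with $F=F_l$ now gives $\mathbb E[b_j^{T}AKy_j\mid\sigma]\le r\sigma_j/\kappa_{r+1}$. The matrix $A$ is almost surely invertible and $\|AK\|\le1$. As $\epsilon\to0$, the left side therefore tends to $\mathbb E[b_j^{T}y_j\mid\sigma]=\eta_j$. ∎

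### B.5 Location of the singular values

Let $\sigma_+=\sqrt m+\sqrt n$ and $t_j=n^{-1/6}j^{2/3}$. Estimates of the following kind are standard. We include a proof because we need them uniformly in $m$.

**Lemma 4.** *For $m\ge n\ge2$, each of the following holds with probability at least $1-n^{-20}$.*

(a) *For all $j$, $\ ct_j-C\sqrt{\log n}\le\sigma_+-\sigma_j(Z)\le Ct_j+C\sqrt{\log n}$.*

(b) *If $S$ has $r$ singular values equal to $s$ and the rest zero, then $\sigma_1(X)$ and $\sigma_r(X)$ are within $C\sqrt{r+\log n}$ of a deterministic number $\tau(s)$. The function $\tau$ is continuous, $\tau(0)\le\sigma_+$, and $\tau(s)\ge\sqrt{m+s^2}$.*

*Proof.* (b) Rotate so that the signal lies in the first $r$ columns $X_1$ of $X$. A left rotation turns $X_1$ into the block $(X_1^{T}X_1)^{1/2}$ followed by zeros. A right rotation of the other columns reduces their first $r$ rows in the same way. The remaining $(m-r)\times(n-r)$ matrix is again standard Gaussian, so we can repeat.

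After $L=\lfloor n/r\rfloor$ steps and a last partial step, the matrix is block bidiagonal. Each full block after the first is the square root of a Wishart matrix. The first block satisfies
$$\|X_1^{T}X_1-(m+s^2)I\|\le C(s+\sqrt m)\sqrt{r+\log n}$$
with high probability. By (3) and a union bound over the blocks, the whole matrix is within $C\sqrt{r+\log n}$, in operator norm, of
$$(J_s\otimes I_r)\oplus\sqrt{m-Lr}\;I_{n-Lr}.$$
Here $J_s$ is the $L\times L$ upper bidiagonal matrix with diagonal $\sqrt{m+s^2},\sqrt{m-r},\sqrt{m-2r},\dots$ and superdiagonal $\sqrt{n-r},\sqrt{n-2r},\dots$. Take $\tau(s)=\|J_s\|$. This is the top singular value of the displayed matrix, and it has multiplicity at least $r$.

(a) Apply the same reduction with $r=1$ and $s=0$. It suffices to estimate the singular values of the bidiagonal matrix $J$ with diagonal $\alpha_i=\sqrt{m-i+1}$ and superdiagonal $\beta_i=\sqrt{n-i}$. Put $M=\lceil n^{1/3}j^{2/3}\rceil\in[j,n]$.

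With the convention $x_0=x_{n+1}=0$,
$$\sigma_+|x|^2-x^{T}Jx\le\frac2{\sqrt n}\sum_iix_i^2+\frac{\sqrt n}2\sum_{i=0}^n(x_i-x_{i+1})^2 .$$
On the span of the first $j$ discrete sine modes of $\{1,\dots,M\}$, the right side is at most
$$\Big(\frac{2M}{\sqrt n}+\frac{\pi^2\sqrt n\,j^2}{2M^2}\Big)|x|^2\le Ct_j|x|^2 .$$
By the min–max principle, $\sigma_j(J)\ge\sigma_+-Ct_j$.

For the other direction, let $j\ge2$ and $M'=\lceil M/2\rceil$. Apply the identity $(\alpha x+\beta y)^2=(\alpha+\beta)(\alpha x^2+\beta y^2)-\alpha\beta(x-y)^2$ to each row of $Jx$. Since $\sigma_+-\alpha_i-\beta_{i-1}\ge(i-1)/(2\sqrt n)$, and $\alpha_i\beta_i\ge\sigma_+\sqrt n/4$ for $i\le n/2$, we get
$$\frac{\sigma_+^2|x|^2-|Jx|^2}{\sigma_+}\ge\frac{M'}{2\sqrt n}\sum_{i>M'}x_i^2+\frac{\sqrt n}4\sum_{1\le i<M'}(x_i-x_{i+1})^2 .$$
Let $x$ be orthogonal to the first $\min(j-1,M')$ discrete cosine modes of $\{1,\dots,M'\}$. Then the last sum is at least $4(j-1)^2M'^{-2}\sum_{i\le M'}x_i^2$, so the right side is at least $ct_j|x|^2$. Hence $\sigma_j(J)\le\sigma_+-ct_j$. For $j=1$, use $\|J\|\le\sigma_+$ and $t_1\le1$. ∎

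### B.6 Proofs of Proposition 3 and Corollary 1

Put $k=r^{3/4}n^{1/4}$. Then $k\ge r$ and $t_j=(j/k)^{2/3}\sqrt r$. We must show that the worst price has order $rk$. Write $x_j=\sigma_{r+1}-\sigma_j$.

Suppose that $\log n\le r\le n/4$ and $\operatorname{rank}S\le r$. Weyl's inequalities give $\sigma_{j+r}(Z)\le\sigma_j\le\sigma_{j-r}(Z)$. On the event in Lemma 4(a), it follows that
$$|\sigma_+-\sigma_{r+1}|\le C\sqrt r,\qquad x_j\ge ct_j-C\sqrt r\quad(j>2r),\qquad x_j\le C(t_j+\sqrt r)\quad(r<j\le n/2). \tag{8}$$

*Upper bound.* For $r>n/4$, use Proposition 1. Otherwise take $w,\rho$ from Lemma 3 with $q=2r$. Choose an index $a\in\{r+1,\dots,2r\}$ with $\rho_a^2\le|\rho|^2/r$. Keep $w_1,\dots,w_a$ and define the later weights as follows.

- If $j>a$ and $x_j\le\sqrt r$, use the weight $w_a+\eta_a-\eta_j$. The error in coordinate $j$ is at most $|\sigma_j-\sigma_a+\rho_a|\le\sqrt r+|\rho_a|$.
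- If $j>a$ and $x_j>\sqrt r$, use a common weight exceeding $\sigma_1$ and all earlier weights. The error is $\eta_j\le r/(2x_j)$, by Lemma 2.

These weights are sorted because $\eta$ is nonincreasing. The total squared error is at most
$$|\rho|^2+2\Big(r+\frac{|\rho|^2}r\Big)T,\qquad T=\sum_{j>r+1}\min\{1,r/x_j^2\}.$$
When (8) holds, $T\le Ck+C\sum_{j>k}(k/j)^{4/3}\le Ck$. Since always $T\le n$, we have $\mathbb ET^2\le Ck^2$. Lemma 3 gives $\mathbb E|\rho|^4\le Cr^4$. By Cauchy–Schwarz, $\mathrm{Price}(S)\le C(r^2+rk)\le Crk$.

*Lower bound.* The supremum increases with $r$, so we may assume that $r\le c_0n$ for a small constant $c_0$ chosen below.

**Step 1: the signal.** Let $S=sU_SV_S^{T}$, where $U_S$ and $V_S$ have $r$ orthonormal columns. By continuity, choose $s$ so that $\tau(s)=\sigma_++C_0\sqrt r$, where $C_0$ is a large constant. Since $\sqrt{m+s^2}\le\tau(s)$, we have
$$s^2\le C\sqrt{mn}. \tag{9}$$
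By Lemma 4 and (3), there is an event $\mathcal G$ of probability at least $1-3n^{-20}$ on which (8) holds and
$$\max\{\sigma_+,\|Z\|\}+\sqrt r\le\sigma_r\le\sigma_1\le\sigma_++C\sqrt r,\qquad\|U_S^{T}Z\|\le C\sqrt n .$$

Using (8), choose constants $C_1$ and then $C_2$ so that $j_1=\lceil C_1k\rceil$ and $j_2=\lceil C_2k\rceil$ satisfy, on $\mathcal G$,
$$x_{j_1}\ge\sqrt r,\qquad\sigma_{2j_1}-\sigma_{j_2}\ge\sqrt r. \tag{10}$$
Then choose $c_0$ so small that $2j_2\le n/2$ and $\sigma_{2j_2}\ge\sqrt m$ on $\mathcal G$. On this event we also have $\sigma_1-\sigma_{2j_2}\le C\sqrt r$.

By (9), $\mathbb E\|S^{T}X\|^2\le Cmn$. Call $\sigma$ *typical* if
$$\mathbb P(\mathcal G^c\mid\sigma)\le n^{-10}\quad\text{and}\quad\mathbb E[\|S^{T}X\|^2\mid\sigma]\le C'mn .$$
For a large constant $C'$, Markov's inequality shows that $\sigma$ is typical with probability at least $1/2$. Almost every typical $\sigma$ satisfies all the estimates above that involve only $\sigma$.

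**Step 2: for typical $\sigma$ and $j_2\le j\le2j_2$, we have $\eta_j\ge c\sqrt r$.** Use the notation of B.4 with $q=r$, $\kappa_l=1$ and $\epsilon=n^{-5}$. On $\mathcal G$, every unit vector $v\in\operatorname{span}(v_1,\dots,v_r)$ satisfies
$$\sqrt m\le|Xv|^2-|Zv|^2\le\big(s^2+2s\|U_S^{T}Z\|\big)\,|V_S^{T}v|\le C\sqrt{mn}\,|V_S^{T}v| .$$
Thus the $r\times r$ matrix with rows $y_1^{T},\dots,y_r^{T}$ has least singular value at least $c/\sqrt n$, and $A\succeq n^{-2}I$. Hence, on $\mathcal G$,
$$\|K\|\le n^2,\qquad 1-\epsilon n^2\le y_l^{T}Ky_l\le1\quad(l\le r).$$
By (7), $D_lF_l\ge1-2/n$ on $\mathcal G$, and $D_lF_l\ge-n^5$ everywhere. So $\mathbb E[D_lF_l\mid\sigma]\ge1/2$ for typical $\sigma$.

Next, $\sum_{l\le r}(b_j^{T}y_l)F_l=b_j^{T}y_j-\epsilon\,b_j^{T}Ky_j$. Therefore (6) gives
$$\eta_j\ge\frac12\sum_{l\le r}\frac{\sigma_j}{\sigma_l^2-\sigma_j^2}-\mathbb E\big[|b_j|\,(n^{-3}+\mathbf 1_{\mathcal G^c})\mid\sigma\big].$$
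The first term is at least $cr/(\sigma_1-\sigma_j)\ge c\sqrt r$. Since $|b_j|\le\|S^{T}X\|/\sigma_j$, the second is $O(n^{-5/2})$ by Cauchy–Schwarz. This proves the claim.

**Step 3: every sorted shrinker pays.** Let $\sigma$ be typical and let $f$ be sorted.

If $f_{j_2}=0$, then $f_j=0$ for all $j\ge j_2$. Step 2 gives $|f-\eta|^2\ge cj_2r$.

If $f_{j_2}>0$, then $w_j\le w_{j_2}<\sigma_{j_2}$ for $j\le j_2$. For $j_1\le j\le2j_1$, (10) gives $f_j\ge\sigma_j-\sigma_{j_2}\ge\sqrt r$, while Lemma 2 gives $\eta_j\le\sqrt r/2$. Thus $|f-\eta|^2\ge j_1r/4$.

In both cases the error is at least $crk$. By (1), $\mathrm{Price}(S)\ge crk$. This proves Proposition 3.

For Corollary 1, take $r=\lfloor c_0n\rfloor$. The price is at least $cn^2$, while the zero shrinker and (9) give $R_*\le rs^2\le Cn\sqrt{mn}$. ∎

### B.7 Proof of Proposition 4

(a) Let $S$ have $n/2$ singular values equal to $m$ and the rest zero. In probability, $\sigma_i/\sqrt m$ tends to $\infty$ for $i\le n/2$ and to $1$ otherwise. By Proposition 2(a), $\xi_i-(m-n-1)/\sigma_i$ is bounded in $L^2$. So $\xi_i/\sqrt m\to0$ on the first half of the indices, and $\eta_i/\sqrt m\to0$ on the second half.

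For a common threshold $x\sqrt m$, the least possible value of $|f-\eta|^2/m$ therefore tends in probability to
$$\frac n2\,\min_{x\ge0}\big[x^2+(1-x)_+^2\big]=\frac n4 .$$
Fatou's lemma finishes the proof.

(b) Fix integers $a,t\ge2$, and put $b=4t+1$ and $\mu=t/b<1/4$. Split the users into $b$ equal groups. There are $a$ popular items, whose columns in $S$ equal $1/2$. Each group also has $t$ niche items, whose columns equal the indicator of that group. Thus $n=a+bt$ and $\mathcal N=ma/4$. Write $Z=X-S$.

The matrix $G_0=S^{T}S/m$ does not depend on $m$. In probability, $X^{T}S/m\to G_0$ and $X^{T}X/m\to G_0+\Psi$, where $\Psi$ is diagonal with entry $1/4$ on popular items and $0$ elsewhere. The range of $G_0+\Psi$ splits into three invariant subspaces.

- $E_1$ consists of the vectors on popular items with sum zero. It has dimension $a-1$, and on it $G_0=0$ and $\Psi=\frac14I$.
- $E_2$ consists of the vectors on niche items that are constant within groups and have sum zero. It has dimension $b-1$, and on it $G_0=\mu I$ and $\Psi=0$.
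- The third is spanned by the indicators of the popular items and of the niche items. On it $G_0+\Psi$ has matrix $\begin{pmatrix}(a+1)/4&\sqrt{a\mu}/2\\ \sqrt{a\mu}/2&\mu\end{pmatrix}$, whose characteristic polynomial is negative at both $\mu$ and $1/4$.

Hence the singular vectors with indices $2,\dots,a$ approach $E_1$, and those with indices $a+1,\dots,a+b-1$ approach $E_2$. The quantity $u_i^{T}Sv_i/\sqrt m=v_i^{T}X^{T}Sv_i/(\sigma_i\sqrt m)$ tends to $0$ on the first range and to $\sqrt\mu$ on the second.

A sorted shrinker has $f_1\ge\dots\ge f_n$, and its loss is at least $\sum_i(f_i-u_i^{T}Sv_i)^2$. The best nonincreasing fit to an increasing step is its mean. By Fatou's lemma,
$$\liminf_{m\to\infty}\frac{R_{\rm sort}}{\mathcal N}\ge\frac{4\mu}{a}\cdot\frac{(a-1)(b-1)}{a+b-2}.$$
The right side tends to $1-1/a$ as $t\to\infty$.

Now delete the singular values with indices $2,\dots,a$ and keep the others. Let $P$ be the projection onto $E_1$. Since $SP=0$, bounded convergence shows that the risk divided by $m$ tends to $\operatorname{tr}\Psi(I-P)=1/4$. This is a fraction $1/a$ of $\mathcal N/m$. Taking $a>2/\varepsilon$ and then $t$ large proves the first two claims.

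Finally, EASE predicts column $i$ by ridge regression on the other columns $X_{-i}$. We have $Se_i=X_{-i}z$ with $|z|^2\le2$: use a duplicate column for a niche item, and $1/(2t)$ times the sum of the niche columns for a popular item. Given $X_{-i}$, the squared bias is at most $\lambda|z|^2/4$. The noise in column $i$ is independent of $X_{-i}$, so the variance is at most $n/4$. The total risk is at most $n(\lambda/2+n/4)$, independently of $m$. ∎
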